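\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\DeclareMathOperator{\artanh}{artanh}
\title{Periodic and chaotic relaxation of modified TAP equations\\ for the SK spin glass at low temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Plefka's modified TAP equations alter the Onsager term in the unstable region and are solved by relaxation. It is shown that this relaxation need not converge. For Gaussian bonds, zero field and any sufficiently low fixed temperature, a typical large sample has exponentially many trapping regions in which the stability parameter changes sign forever. Each contains a periodic orbit, so the flow has no strictly decreasing free energy. The same holds for every alteration, confined to the unstable region, of the Onsager coefficient as a regular function of the rescaled distribution of the $1-m_i^2$. At low enough temperature the motion can also be chaotic. The regions depend on the bonds, and nothing is claimed for random initial values.
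\end{abstract}

\section{Introduction}

The mean field description of the Sherrington-Kirkpatrick (SK) model \cite{sk} by Thouless, Anderson and Palmer (TAP) \cite{tap} is subject to the stability condition \cite{bm,p82}
\begin{equation}\label{x}
x\equiv1-\beta^2N^{-1}\sum_i(1-m_i^2)^2>0 .
\end{equation}
Plefka \cite{p02} observed that the Onsager coefficient $\beta(1-q_2)$, where $q_2=N^{-1}\sum_im_i^2$, is inconsistent for $x<0$. He replaced it there by a new function $\chi_l(m)$ and proposed to find stable states by integrating
\begin{equation}\label{flow}
\dot m_i=-m_i+\tanh\beta\Big\{\sum_jJ_{ij}m_j-m_i\chi_l(m)\Big\},\qquad m\in[-1,1]^N,
\end{equation}
written here in zero field. The method works in simulations \cite{p02,num}. Its convergence was not proved, however, and \cite{p02} notes the lack of an obvious free energy in the region $x<0$. One may therefore ask whether such a function exists, or whether a better choice of $\chi_l$ would provide one.

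Convergence is what one expects of a continuous time network with symmetric bonds \cite{cg,hop}. The familiar chaos of random networks uses asymmetric bonds \cite{scs}. The failures of convergence observed for the original TAP equations \cite{abbm,gik} concern discrete iterations, and Bolthausen's iteration \cite{bolt} avoids them in the replica symmetric region. We know of no earlier example of a nonconvergent trajectory of (\ref{flow}).

The next section gives a negative answer to both questions, for typical bonds at low temperature and for a class of coefficients which contains Plefka's. The construction follows. Its probabilistic part is placed in the appendix.

\section{Reaction terms and relaxation}

The bonds $J_{ij}=J_{ji}$, $i<j$, are independent centered Gaussians of variance $1/N$, and $J_{ii}=0$. A statement holds \emph{typically} if its probability tends to one as $N\to\infty$ at fixed $T=1/\beta$. Put
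\[
n=T^2N,\qquad \nu_m=\frac1n\sum_is_i\,\delta_{s_i},\qquad s_i=1-m_i^2 .
\]
For a finite measure $\nu$ on $[0,1]$ let $Q(\nu)=\int d\nu$ and $P(\nu)=\int s\,d\nu$. Then $Q(\nu_m)=\beta^2(1-q_2)$ and $P(\nu_m)=1-x$.

A \emph{reaction rule} is a weakly continuous real function $\Phi$ of $\nu$ such that $m\mapsto\Phi(\nu_m)$ is Lipschitz for each $N$ and $T$, and
\begin{equation}\label{rule}
\Phi(\nu)=Q(\nu)\qquad\text{whenever }P(\nu)\le1 .
\end{equation}
It enters (\ref{flow}) through $\beta\chi_l(m)=\Phi(\nu_m)$. Condition (\ref{rule}) says that the TAP equations are unchanged for $x\ge0$. The original equations have $\Phi\equiv Q$. Those of \cite{p02} have, for $P>1$,
\[
\Phi(\nu)=\int\frac{d\nu}{1+\gamma s^2},\qquad\text{where}\quad\int\frac{s\,d\nu}{1+\gamma s^2}=1 ,
\]
with $\gamma=\beta^2\Gamma^2$ in the notation used there. This is a reaction rule. Indeed, the last integral has a strictly negative derivative in $\gamma$. Hence, near any point with $P\ge1$, the root is continuous in $\nu$ and smooth in $m$, and the rule uses its positive part.

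\begin{theorem}\label{t1}
Let $\Phi$ be a reaction rule.

(a) If $\Phi\equiv Q$, every trajectory of (\ref{flow}) converges, for all bonds and all $T>0$.

(b) If $\Phi\not\equiv Q$, there are $T_0,x_0,\tau>0$, depending only on $\Phi$, with the following property. For each $T<T_0$ the cube typically contains at least $\exp(\sqrt T N/5000)$ disjoint compact sets $\Omega$ such that
\begin{itemize}
\item[(i)] no trajectory leaves $\Omega$, and $\Omega$ contains all points of the cube within Euclidean distance $T^3\sqrt N$ of one of its points;
\item[(ii)] on every trajectory in $\Omega$, each time interval of length $\tau$ contains an instant with $x>1/2$ and an instant with $x<-x_0$;
\item[(iii)] $\Omega$ contains a nonconstant periodic orbit of period at most $\tau$.
\end{itemize}
\end{theorem}

The bounds on the amplitude and the period depend neither on $N$ nor on $T$, so the oscillation is not a finite size effect. By (iii), no function decreases strictly along all nonconstant trajectories. Thus \emph{the original Onsager term is the only reaction rule whose relaxation always converges}.

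Much more complicated motion is possible.

\begin{theorem}\label{t2}
Let $\Phi\not\equiv Q$ be a reaction rule, let $f:[-1,1]^d\to(-1,1)^d$ be continuous and let $\delta>0$. With $T_0,x_0,\tau$ now depending also on $f$ and $\delta$, the sets in Theorem~\ref{t1}(b) can be chosen as follows. Each contains a compact convex section $\Sigma$ with a continuous return map $\mathcal R:\Sigma\to\Sigma$ and return times at most $\tau$. There is an affine map $Y$ of $\Sigma$ onto $[-1,1]^d$ such that
\[
|Y(\mathcal Rm)-f(Y(m))|\le\delta\qquad\text{for all }m\in\Sigma .
\]
\end{theorem}

For example, take $d=1$ and $\delta=1/5$, and let $f$ run from $-3/4$ to $3/4$ on each of $k$ disjoint closed intervals in $[-\frac12,\frac12]$. Consider a path in $\Sigma$ on which $Y$ covers $[-\frac12,\frac12]$. For each of the intervals it has a subpath on which $Y$ stays in that interval and joins its endpoints. On the image of this subpath under $\mathcal R$, the function $Y$ again covers $[-\frac12,\frac12]$. By nesting subpaths, as for topological horseshoes \cite{ky}, every infinite sequence of the intervals is followed by some orbit. Hence \emph{the return map has topological entropy at least $\ln k$} below a temperature depending on $k$ and $\Phi$.

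Part (a) of Theorem~\ref{t1} is standard. Let $\mathcal F$ be the TAP free energy. For $\Phi\equiv Q$, the derivative $\beta\,\partial_i\mathcal F$ is $\artanh m_i$ minus the argument of $\tanh$ in (\ref{flow}). This argument is bounded, so each trajectory eventually stays in a compact subset of the open cube. There $\dot m_i=-a_i(m)\partial_i\mathcal F$, with $a_i$ between two positive constants. Since $\mathcal F$ is analytic, convergence follows from the {\L}ojasiewicz theorem for descent flows with an angle condition \cite{ama}.

\section{The trapping regions}

Theorems \ref{t1}(b) and \ref{t2} are proved together; for the first alone take $d=1$ and $f=0$. We may assume that $\delta$ is smaller than the distance from the range of $f$ to the boundary of $[-1,1]^d$.

The mechanism is the following. A modified reaction term does net work around some closed loop. A network of finitely many groups of spins with symmetric couplings can guide the motion around this loop. The spins of a group may drift apart while $x<0$, so the motion is made to linger where $x$ is close to one, and there they are pulled together again. Finally, a typical sample contains a copy of the network among $O(n)$ of its spins, with almost all other spins frozen. We begin with this last fact.

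\paragraph{Networks inside a typical sample.}
Given disjoint sets of sites $S_a$ with union $S$, let $\mu_a$ be the mean of $m$ on $S_a$. Let $\Pi$ be the orthogonal projection of $\mathbb R^S$ which subtracts these means, and put $\xi=\Pi m_S$. We write $|u|$ for the Euclidean norm, $\|u\|=n^{-1/2}|u|$ for vectors indexed by sites, and $\|Z\|$ for the operator norm of a matrix.

\begin{proposition}
Fix finitely many masses $w_a>0$, real numbers $b_a$ and $C_{ab}=C_{ba}$, a subset $\mathcal L$ of the indices, and $\varepsilon>0$. For every sufficiently small $T$ there typically exist disjoint sets $S_a$ of $\lfloor w_an\rfloor$ sites and at least $\exp(\sqrt TN/5000)$ vectors $\sigma$, equal to $0$ on $S$ and to $\pm1$ elsewhere, such that any two of the vectors differ at $TN/2$ or more sites and the following holds.
\begin{itemize}
\item[(E1)] $\beta J_{SS}=M+Z+E$, where $(Mm)_i=\sum_bC_{ab}w_b\mu_b$ for $i\in S_a$, $Z=\Pi Z\Pi$, $\|Z\|\le3(\sum_aw_a)^{1/2}$ and $\|E\|\le\varepsilon$. The diagonal block of $Z$ on $\bigcup_{a\in\mathcal L}S_a$ has norm at most $3(\sum_{a\in\mathcal L}w_a)^{1/2}$.
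\item[(E2)] For each $\sigma$, apart from at most $2Tn$ exceptional sites, $\sigma_i(J\sigma)_i\ge1/20$ for $i\notin S$ and $|\beta(J\sigma)_i-b_a|\le T$ for $i\in S_a$.
\item[(E3)] For each $\sigma$ and each $m$ in the cube with $\Delta\equiv\sum_{i\notin S}(1-\sigma_im_i)\le8Tn$, fewer than $Tn$ sites have $|(J(m-\sigma))_i|\ge1/40$, and $\|\beta J_{SS^c}(m-\sigma)_{S^c}\|\le\varepsilon$.
\end{itemize}
\end{proposition}

The proof is in the appendix. We now design the network, which will depend on neither $T$ nor $N$.

\paragraph{The loop.}
For masses $w_1,\dots,w_r$ and $y\in(0,1)^r$ put $s_a=1-y_a^2$, $\nu(y)=\sum_aw_as_a\delta_{s_a}$ and
\[
F_a(y)=w_a\{\artanh y_a+\Phi(\nu(y))\,y_a\}.
\]
Since $dQ=-2\sum_aw_ay_a\,dy_a$, every closed curve satisfies $\oint F\cdot dy=-\frac12\oint(\Phi-Q)\,dQ$.

\begin{lemma}\label{loop}
If $\Phi\not\equiv Q$, there are $r\ge3$ and masses $w_1,\dots,w_r$ with the following property. Every neighborhood of $(1,\dots,1)$ is met by a smooth simple closed curve in $(0,1)^r$ which also meets $\{P>1\}$ and has $\oint F\cdot dy<0$.
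\end{lemma}

\begin{proof}
By continuity, $\Phi\ne Q$ at some measure $\nu^*=\sum_{a<r}w_as_a^*\delta_{s_a^*}$ with $0<s^*_a<1$ and $r\ge3$. Set $w_r=(Q(\nu^*)+1)^2$ and use the coordinates $s_a$, in which $Q=\sum w_as_a$ and $P=\sum w_as_a^2$. Keep $s_a=s_a^*$ for $a<r$ and let $s_r$ run through a short interval close to $0$. On this segment $Q$ increases and $\Phi-Q$ has a fixed nonzero sign. In particular $P>1$ there.

Join each end of the segment by a straight line to the point with the same $Q$ and with all $s_a$ equal. These two points have $P=Q^2/\sum w_a<1$. Connect them inside the convex set $\{P<1\}$, passing as close to $s=0$ as required. On each added piece either $dQ=0$ or $\Phi=Q$. The circulation is therefore nonzero, and it is negative for one orientation.

In the coordinates $y$, approximate this curve by an inscribed polygon. Move its vertices into general position, which makes it simple because $r\ge3$, and round the corners. As $F$ is continuous, the circulation changes arbitrarily little.
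\end{proof}

Fix these masses and call the corresponding groups \emph{heavy}. Define
\[
W=1+\sum_{a\le r}w_a,\qquad B=3\sqrt W,\qquad\Phi_*=\max_{Q(\nu)\le W}|\Phi(\nu)|,\qquad K=5B^2+\Phi_* .
\]
Choose $H_0$ so that
\begin{equation}\label{sector}
|\tanh(H+u)-\tanh H|\le|u|/(16B^2)\qquad\text{for }H\ge H_0,\ u\in\mathbb R .
\end{equation}
This is possible because the difference quotient is at most $\max\{4/H,\cosh^{-2}(H/2)\}$.

Lemma~\ref{loop} gives a curve $c(\theta)$, parametrized by arc length $\theta$ modulo $\ell$, with a closed arc $I$, a point $\theta_1$ and a number $x_0>0$ such that
\begin{equation}\label{arc}
Q<\tfrac1{16}\ \text{ and }\ \min_a\artanh y_a>H_0+1\quad\text{for }\theta\in I,\qquad P>1+2x_0\quad\text{for }\theta=\theta_1 ,
\end{equation}
where $y=c(\theta)$. Put $v_0=-(2\ell)^{-1}\oint F\cdot dy>0$, and let $I'$ be a closed arc in the interior of $I$. Choose a smooth periodic $\psi$ with $\psi'=2(K+1)/v_0$ outside $I'$. Then choose a smooth periodic speed $v>0$ with
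\[
\oint v\,d\theta=2\ell v_0,\qquad v\ge v_0\ \text{ outside }I,\qquad 8v|\psi'|\le1\ \text{ on }I' .
\]
Let $K(\theta)=-1/2$ on $I$ and $K(\theta)=K$ elsewhere. By construction
\begin{equation}\label{psi}
K(\theta)-\psi'(\theta)u\le-1/4\qquad\text{whenever }v(\theta)/2\le u\le2v(\theta).
\end{equation}

\paragraph{The register.}
The map $f$ is carried by $2d$ further coordinates $\omega=(\omega',\omega'')\in\mathbb R^d\times\mathbb R^d$.

\begin{lemma}\label{reg}
There are $R_0>\sqrt{2d}$ and a smooth function $V(\theta,\omega)$, $\ell$-periodic in $\theta$ and equal to $|\omega|^2/2$ near $|\omega|=R_0$, such that the flow $d\omega/d\theta=-\nabla_\omega V$ from $\theta=0$ to $\theta=\ell$ carries each $\omega\in[-1,1]^{2d}$ to within $\delta/2$ of $(f(\omega'),0)$.
\end{lemma}

\begin{proof}
By approximation we may take $f$ smooth and compactly supported on $\mathbb R^d$. For small $\kappa$, descend successively the potentials
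\[
|\omega''|^2/2,\qquad-\omega''\cdot f(\omega'),\qquad(|\omega'|^2-|\omega''|^2)/2
\]
for times $2\ln(1/\kappa)$, $\kappa$ and $\ln(1/\kappa)$. The successive images of $\omega$ are $(\omega',0)+O(\kappa^2)$, $(\omega',\kappa f(\omega'))+O(\kappa^2)$ and $(0,f(\omega'))+O(\kappa)$. Repeat the three steps with the two halves exchanged and with the identity in place of $f$. The result is $(f(\omega'),0)+O(\kappa)$.

Fix a small $\kappa$. Multiply the six potentials by bump functions of $\theta$ with consecutive disjoint supports and with the stated times as integrals, and add them. Finally alter the sum outside a ball containing all the trajectories considered.
\end{proof}

\paragraph{The guiding potential.}
Let $D=r+2d$ and let $\eta>0$ be small. In this paragraph the constants in $O(\cdot)$ depend only on the objects chosen before $\eta$. Take a smooth periodic $G(\theta)$ within $\eta/4$ of $F(c(\theta))$, and extend it by zeros to a vector of $\mathbb R^D$. The normalization of $v$ provides a smooth periodic $U_0$ with
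\[
U_0'=-G\cdot c'-v+O(\eta).
\]
For $y$ near the curve let $c(\theta(y))$ be the nearest point and $\rho(y)$ the distance to it. Choose $\rho_0\le\eta$ so small that $\{\rho\le\rho_0\}$ lies in a tubular neighborhood of the curve inside $(0,1)^r$, that (\ref{arc}) persists on this tube, and that $|F(y)-G(\theta(y))|\le\eta/2$ there. Write $z=(y,\sqrt\eta\,\omega)\in\mathbb R^D$ and define
\[
\mathcal K=\{z:\rho\le\rho_0,\ |\omega|\le R_0\},\qquad U(z)=U_0(\theta)+\frac{\rho^2}{2\rho_0^2}+\eta\,v(\theta)V(\theta,\omega).
\]
Suppose that a motion in $\mathcal K$ satisfies, for some constant $A>0$,
\begin{equation}\label{slow}
|A\dot z+G(\theta)+\nabla U(z)|\le(2\sqrt D+4)\eta .
\end{equation}
The gradient $\nabla\theta=c'(\theta)+O(\eta)$ is orthogonal to $\nabla\rho^2$. Therefore
\[
A\dot\theta=v+O(\eta),\qquad A\dot\omega=-v\nabla_\omega V+O(\sqrt\eta),\qquad A\dot\rho=-\rho_0^{-1}+O(1)\ \text{ at }\rho=\rho_0 .
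\]
Fix $\eta$ so small that $R_0\sqrt\eta\le1/2$, that $6\eta\le w_a$ for $a\le r$, and that (\ref{slow}) implies the following three statements.
\begin{itemize}
\item[(S1)] $v/2\le A\dot\theta\le2v$.
\item[(S2)] $\rho$ has negative derivative at $\rho=\rho_0$, and $|\omega|$ has negative derivative at $|\omega|=R_0$.
\item[(S3)] One revolution from $\theta=0$ carries each $\omega\in[-1,1]^{2d}$ to within $\delta$ of $(f(\omega'),0)$.
\end{itemize}
The last one follows from $d\omega/d\theta=-\nabla_\omega V+O(\sqrt\eta)$, Lemma~\ref{reg} and Gronwall's inequality.

\paragraph{The network.}
Besides the heavy groups there will be register groups $a=r+1,\dots,D$ and some auxiliary groups. These two kinds are called \emph{light} and form the set $\mathcal L$. Put $\mu=(\mu_1,\dots,\mu_D)$ and
\[
\hat F_a=w_a\{\artanh\mu_a+\Phi(\nu_m)\mu_a\},\qquad a\le D .
\]
Suppose that $z\in\mathcal K$, that $\Delta\le8Tn$, and that the total light mass, $|\mu-z|$, $\|\xi\|$, $T$ and $1/n$ are all at most $\eta_1$. The sites outside $S$ contribute at most $2\Delta/n\le16T$ to the mass of $\nu_m$. So for small $\eta_1$ we have $Q(\nu_m)\le W$, and $\nu_m$ is within $O(\eta_1)$ of $\nu(y)$ in the bounded Lipschitz metric. Moreover $\Phi$ is uniformly continuous on the compact set $\{Q\le W\}$. We can thus fix $\eta_1\le1/576$ such that, under these hypotheses, $\mu$ lies in a fixed compact subset of $(-1,1)^D$ and
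\begin{gather}
|\hat F_a-G_a(\theta)|\le\eta\qquad\text{for }a\le D,\label{F}\\
Q(\nu_m)<\tfrac18\ \text{ and }\ \min_{a\le r}\artanh\mu_a>H_0+\tfrac12\quad\text{for }\theta\in I,\qquad x<-x_0\quad\text{for }\theta=\theta_1 .\label{safe}
\end{gather}
Give each register group the mass $\eta_1/(4d)$.

The auxiliary groups produce the force $-\nabla U$ together with a large friction $A$. The use of hidden units to realize a prescribed force is familiar from neural networks \cite{fn,vak}; here the couplings have to be symmetric. Take a polynomial $\tilde U$ with $|\nabla\tilde U-\nabla U|\le\eta$ on $\mathcal K$. Powers of linear forms span the polynomials, so $\tilde U(z)=\sum_{j=1}^ku_j(e_j\cdot z)$ with unit vectors $e_j$ and polynomials $u_j$. After adding zero terms, the list $e_1,\dots,e_k$ is a union of orthonormal bases. Then
\begin{equation}\label{ridge}
Az-\nabla\tilde U(z)=\sum_je_j\,\varphi_j(e_j\cdot z),\qquad\varphi_j(t)=\frac{AD}{k}\,t-u_j'(t).
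\end{equation}
The constant $A$ is taken large. All conditions imposed on it, here and below, involve only objects already chosen. The first is that each $\varphi_j$ be strictly increasing on $[-\sqrt D,\sqrt D]$.

Let $\alpha=\eta/(5k)$ and $\varphi_j^0=\varphi_j(-\sqrt D)$. Define thresholds in this interval by $\varphi_j(t_{jl})=\varphi_j^0+2l\alpha$, for as many $l=1,2,\dots$ as possible. For large $g$,
\begin{equation}\label{stair}
\Big|\varphi_j^0+\alpha\sum_l\big[1+\tanh\{g(t-t_{jl})+h_l\}\big]-\varphi_j(t)\Big|\le5\alpha\qquad\text{for }|t|\le\sqrt D,\ |h_l|\le\Phi_* .
\end{equation}
Indeed, with sign functions in place of $\tanh$ the error is at most $2\alpha$. Restoring $\tanh$ costs at most $2\alpha$ at the threshold nearest to $t$, and at most $\alpha$ at all others together.

Introduce one auxiliary group of mass $\alpha/g$ for each pair $jl$. Fix $g$ so large that (\ref{stair}) holds and their total mass is at most $\eta_1/2$. From now on $z$ and $p$ are the affine functions of $m$ given by
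\begin{equation}\label{zp}
Az=\sum_je_j\Big\{\varphi_j^0+\alpha\sum_l(1+\mu_{jl})\Big\},\qquad p=A(z-\mu).
\end{equation}
For $a\le D$ set $C_{aa}=-A/w_a^2$ and $C_{a,jl}=C_{jl,a}=g(e_j)_a/w_a$, and let all other couplings vanish. Write $\Phi$ for $\Phi(\nu_m)$. With the appropriate constants $b_a$, the mean fields $H_a=b_a+\sum_bC_{ab}w_b\mu_b-\Phi\mu_a$ of the groups become
\begin{equation}\label{H}
H_a=\frac{p_a}{w_a}-\Phi\mu_a=\artanh\mu_a+\frac{p_a-\hat F_a}{w_a}\quad(a\le D),\qquad H_{jl}=g(e_j\cdot\mu-t_{jl})-\Phi\mu_{jl}.
\end{equation}

\paragraph{Invariance.}
Apply the Proposition to this network. Let $\xi_H$ and $\xi_L$ be the heavy and light parts of $\xi$, and put $\zeta=4B\|\xi_H\|+\|\xi_L\|\ge\|\xi\|$. For each $\sigma$ let $\Omega$ consist of the points of the cube with
\begin{equation}\label{Omega}
z\in\mathcal K,\qquad\max_{a\le D}|p_a-G_a(\theta)|\le2\eta,\qquad\zeta\le\zeta_0e^{A\psi(\theta)},\qquad\Delta\le8Tn .
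\end{equation}
The remaining constants $\zeta_0,\varepsilon,T_0$ are taken small, in this order, and then $N$ is large.

In $\Omega$ we have $|\mu-z|=|p|/A$, with $|p|$ bounded independently of $A$. For large $A$ this gives $|\mu-z|\le\eta_1$ and $|\nabla\tilde U(\mu)-\nabla\tilde U(z)|\le\eta$. In particular (\ref{F}), (\ref{safe}) and $|\Phi|\le\Phi_*$ hold throughout $\Omega$.

By (E1)--(E3), the equation of motion of a site $i\in S_a$ reads in $\Omega$
\begin{equation}\label{micro}
\dot m_i=-m_i+\tanh\{H_a+(Z\xi)_i-\Phi\xi_i\}+\lambda_i,\qquad\|\lambda\|\le\varepsilon'\equiv(\varepsilon+T)\sqrt W+\varepsilon+\sqrt{8T}.
\end{equation}
The last term accounts for the exceptional sites. Averaging over $S_a$ gives, for every group,
\begin{equation}\label{mean}
|\dot\mu_a+\mu_a-\tanh H_a|\le(2/w_a)^{1/2}\{(B+\Phi_*)\zeta+\varepsilon'\}.
\end{equation}
The right side is as small as we please, since $\zeta_0,\varepsilon,T_0$ are chosen after the network. We check the four conditions (\ref{Omega}) in turn.

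\emph{First condition.} Differentiate (\ref{zp}) and use (\ref{mean}), (\ref{stair}) and (\ref{ridge}). This gives
\[
|A\dot z+p+\nabla\tilde U(\mu)|\le2\eta .
\]
Hence (\ref{slow}) holds in $\Omega$, and with it (S1)--(S3). By (S2), $z$ moves strictly inward at the boundary of $\mathcal K$.

\emph{Second condition.} Suppose that $p_a-G_a=2\eta$. By (\ref{F}) and (\ref{H}), $H_a\ge\artanh\mu_a+\eta/w_a$. By (\ref{mean}), $\dot\mu_a\ge c_0$ for a constant $c_0>0$ independent of $A$. By (\ref{slow}), $|A\dot z|$ is bounded independently of $A$. For large $A$, therefore,
\[
\frac d{dt}(p_a-G_a)=A\dot z_a-A\dot\mu_a-G_a'\dot\theta<0 .
\]
The opposite face is treated in the same way.

\emph{Third condition.} Apply $\Pi$ to (\ref{micro}). This projection acts within groups and annihilates the vector with entries $\tanh H_a$. For $\theta\in I$, eqs.\ (\ref{F}), (\ref{safe}) and (\ref{H}) give $H_a\ge H_0$ for all heavy groups. They also give $P\le Q<1/8$, whence $0\le\Phi=Q<1/8$. The light block of $Z$ has norm at most $3\sqrt{\eta_1}\le1/8$. By (\ref{sector}), the right derivatives satisfy
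\begin{align*}
\frac d{dt}\|\xi_H\|&\le-\|\xi_H\|+\frac{(B+1)\|\xi_H\|+B\|\xi_L\|}{16B^2}+\varepsilon',\\
\frac d{dt}\|\xi_L\|&\le-\|\xi_L\|+B\|\xi_H\|+\tfrac14\|\xi_L\|+\varepsilon' .
\end{align*}
As $B\ge3$, these combine to $\dot\zeta\le-\zeta/2+5B\varepsilon'$. For $\theta\notin I$ we use only $|\tanh'|\le1$, $\|Z\|\le B$ and $|\Phi|\le\Phi_*$, and obtain $\dot\zeta\le K\zeta+5B\varepsilon'$. Thus, where $\zeta=\zeta_0e^{A\psi}$, (S1) and (\ref{psi}) yield
\[
\frac d{dt}(\ln\zeta-A\psi)\le K(\theta)-\psi'A\dot\theta+\frac{5B\varepsilon'}\zeta\le-\frac14+\frac{5B\varepsilon'}{\zeta_0e^{A\psi}}<0 .
\]

\emph{Fourth condition.} By (E2) and (E3), all but $3Tn$ of the sites outside $S$ have $\sigma_i(Jm)_i\ge1/40$. At these sites the $\tanh$ in (\ref{flow}) is within $2e^{2\Phi_*-\beta/20}\le T^3$ of $\sigma_i$. Therefore
\[
\dot\Delta\le-\Delta+6Tn+T^3N=-\Delta+7Tn,
\]
which is negative at $\Delta=8Tn$.

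The cube is invariant, and each inequality in (\ref{Omega}) improves strictly whenever it is saturated. Consequently \emph{no trajectory leaves $\Omega$}.

\paragraph{Completion of the proof.}
The compact set $\mathcal K$ lies in the open cube. So for large $A$ and all $z\in\mathcal K$, the number $(AD/k)\,e_j\cdot z$ lies between $\varphi_j^0$ and $\varphi_j(\sqrt D)-2\alpha$, and is a possible value of the $j$th brace in (\ref{zp}). It follows that every $z\in\mathcal K$ is attained by a point of $\Omega$ with $\mu=z-G(\theta)/A$, $\xi=0$ and $\Delta=0$.

Take such a point with $z=(c(0),0)$. A displacement of length at most $T^3\sqrt N$ changes $\zeta$ and the group means by $O(T^2)$, and $\Delta$ by at most $Tn$. This proves (i). The sets belonging to different $\sigma$ are disjoint, because the two values of $\Delta$ at any point add up to at least $TN>16Tn$.

By (S1), a revolution takes at most the time $\tau=2A\ell/\min v$. It passes through $I$, where $x>7/8$, and through $\theta_1$, where $x<-x_0$. This proves (ii).

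Let $\Sigma=\{m\in\Omega:\theta=0,\ \omega\in[-1,1]^{2d}\}$ and $Y=\omega'$. The part of the tube with $\theta=0$ is a flat disc, the functions $z,p,\Delta$ are affine, and $\zeta$ is convex. Hence $\Sigma$ is compact and convex, and $Y$ maps it onto $[-1,1]^d$. By (S3), one revolution maps $\Sigma$ into itself and obeys the estimate of Theorem~\ref{t2}. This return map is continuous since $\dot\theta>0$. By Brouwer's theorem it has a fixed point, which gives (iii). Both theorems are proved.\hfill$\square$

\section{Conclusions}

The relaxation method of \cite{p02} cannot be completed by a convergence theorem valid for all temperatures and all, or almost all, initial values. It also cannot be derived from a free energy which decreases strictly along the flow. The obstruction is present in typical Gaussian samples in zero field, and no other modification within the class of reaction rules removes it.

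The temperature $T_0$ has not been estimated, and the proof makes it very small. The trapping regions are built on gapped states, which low degree algorithms cannot find \cite{hs}. So there is no conflict with the success of slow cooling in simulations, and convergence for that protocol or for random initial values remains open. Site dependent coefficients, and coefficients for which $\beta\chi_l$ depends on $T$ other than through $\nu_m$, are not covered.

\section{Appendix}

The Proposition is proved in four steps. Throughout $w=\sum_aw_a$, and $T$ is small in terms of the given data.

\paragraph{Sparse vectors.}
A principal submatrix of $J$ with $k$ rows has norm greater than $2\sqrt{k/N}+u$ with probability at most $2e^{-Nu^2/4}$. For fixed $a\in(0,1)$, a union bound shows that typically all those with at most $aN$ rows have norm at most $5\sqrt{a\ln(e/a)}$. A vector $u$ with $|u_i|\le2$ and $\sum|u_i|\le k$ is a convex combination of vectors with entries $0,\pm2$ and at most $\lceil k/2\rceil$ nonzero entries. For each constant $K_1$ there is therefore a constant $K_2$ such that, typically,
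\begin{equation}\label{sparse}
|(Ju)_X|\le K_2T\sqrt{k\ln\beta}
\end{equation}
for all such $u$ with $2\le k\le K_1n$ and all sets $X$ of at most $K_1n$ sites. In particular,
\begin{equation}\label{few}
\text{fewer than $Tn$ sites have }|(Ju)_i|\ge1/60,
\end{equation}
since $\lceil Tn\rceil$ such sites would violate (\ref{sparse}). The first half of (E3) is (\ref{few}) for $u=m-\sigma$. The second is (\ref{sparse}) with $X=S$ and $k=8Tn$.

\paragraph{Choice of the groups.}
We combine a second moment bound with concentration, a device due to Frieze \cite{frieze}. Let $s=\sum_a\lfloor w_an\rfloor$, and divide $\{1,\dots,s\}$ into groups of the required sizes. Let $\mathbb Q$ be the law of a symmetric Gaussian $s\times s$ matrix $X$ with independent centered entries, of variance $1/n$ off the diagonal and $2/n$ on it. Let $\mathbb Q'$ be the law of
\[
M'+\Pi X\Pi+\varepsilon_1(X-\Pi X\Pi),
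\]
where $M'_{ij}=C_{ab}/n$ for $i$ in group $a$ and $j$ in group $b$. Let $\mathcal E$ be the set of symmetric matrices which have a decomposition (E1) with $\varepsilon/2$ in place of $\varepsilon$. For a small fixed $\varepsilon_1\in(0,1)$, the usual norm bound for Gaussian matrices and $\|M-M'\|\to0$ give $\mathbb Q'(\mathcal E)\to1$.

Let $\Lambda=d\mathbb Q'/d\mathbb Q$. For a set $O$ of indices, let $\Lambda_O$ be the corresponding density ratio of the $O\times O$ block. In coordinates in which $\mathbb Q$ is standard, $X\mapsto\Pi X\Pi$ is an orthogonal projection. So the covariance of this block under $\mathbb Q'$ has eigenvalues in $[\varepsilon_1^2,1]$. It fixes all matrices whose row sums over each group vanish. Hence at most $r'|O|$ eigenvalues differ from one, where $r'$ is the number of groups. The mean of the block has squared length at most $w|O|\max C_{ab}^2$.

The density ratio of $N(a,v)$ to $N(0,1)$ has second moment $\{v(2-v)\}^{-1/2}e^{a^2/(2-v)}$, which is at most $v^{-1/2}e^{a^2}$ for $v\le1$. Consequently
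\[
\mathbb E_{\mathbb Q}\Lambda_O^2\le e^{K_3|O|},\qquad K_3=r'\ln(1/\varepsilon_1)+w\max C_{ab}^2 .
\]

Fix an integer $L>256\,we^{K_3}/\varepsilon^2$. Reserve a deterministic set $R$ of $Ls$ sites, divided into $s$ cells of size $L$. For small $T$ we have $|R|\le N/2$. Supply $\beta J_{RR}$ with an independent Gaussian diagonal of variance $2/n$; the norm of this diagonal tends to zero. Each choice $\pi$ of one site per cell then gives a submatrix $X^\pi$ with law $\mathbb Q$. Put
\[
\Xi=L^{-s}\sum_\pi\Lambda(X^\pi)\,\mathbf 1\{X^\pi\in\mathcal E\}.
\]
Then $\mathbb E\,\Xi\ge1/2$ for large $N$. If two choices agree exactly on the cells in $O$, their matrices are conditionally independent given the common block. Therefore
\[
\mathbb E\,\Xi^2\le(1+e^{K_3}/L)^s,\qquad\mathbb P(\Xi>0)\ge\tfrac14\exp(-nwe^{K_3}/L).
\]
The minimum over $\pi$ of the operator norm distance from $X^\pi$ to $\mathcal E$ is a $\sqrt{2/n}$-Lipschitz function of standard Gaussians. If its mean were at least $\varepsilon/8$, it would vanish with probability at most $e^{-n\varepsilon^2/256}$. For large $N$ this contradicts the choice of $L$. So the minimum is typically at most $\varepsilon/4$. Removing the diagonal, we obtain (E1) for sets $S_a\subset R$, which can be chosen as functions of $J_{RR}$ alone.

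\paragraph{Many gapped states.}
Call $\sigma_i(J\sigma)_i$ the stability of site $i$. We use the following theorem of Minzer, Sah and Sawhney \cite{mss}, whose proof is computer assisted: \emph{with probability tending to one, the random graph $G(N,1/2)$ has an equipartition in which every vertex has at least $0.17\sqrt N$ more neighbors on its own side than on the other.} For bonds $\pm N^{-1/2}$ it gives a configuration with all stabilities at least $0.3$.

The passage to Gaussian bonds is due to Dandi, Gamarnik and Zdeborov\'a \cite{dgz}, and we recall it. Let $u:\mathbb R\to[0,1]$ be smooth, equal to $1$ below $0.2$ and to $0$ above $0.3$. For fixed $\kappa>0$ consider
\[
N^{-1}\ln\sum_\sigma\exp\Big\{-\frac2\kappa\sum_iu\big(\sigma_i(J\sigma)_i\big)\Big\}.
\]
Its first three derivatives in any one bond are $O(1/N)$. By the Efron-Stein inequality its variance is $O(1/N)$ for both bond distributions. By replacing the bonds one at a time, the two means differ by $O(N^{-1/2})$. It is typically nonnegative for binary bonds, and hence at least $-1$ for Gaussian bonds. Since $1+\ln2<2$, \emph{typically some $\sigma$ has at most $\kappa N$ stabilities below $1/5$}.

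One such state can be turned into exponentially many. The idea of obtaining many valleys from noise and hypercontractivity is taken from \cite{chat}.

\begin{lemma}\label{many}
For small $T$ there are typically at least $\exp(\sqrt TN/2000)$ configurations, at mutual Hamming distance at least $TN$, each with at most $T^4N$ stabilities below $1/10$.
\end{lemma}

\begin{proof}
Put $t=\sqrt T$ and $\kappa=T^4/2$. Write $J=\sqrt{1-t}\,J'+\sqrt t\,J''$ with independent copies $J',J''$. Let $E_\sigma$ be the event that $\|J'\|\le3$ and that $\sigma$ is the lexicographically first configuration with at most $\kappa N$ stabilities below $1/5$ for $J'$. These events are disjoint, and their union is typical. On $E_\sigma$,
\[
\sigma\cdot J'\sigma\ge(1-\kappa)N/5-3\sqrt\kappa N\ge N/10 .
\]
The left side has variance at most $2N$, so $\mathbb P(E_\sigma)\le e^{-N/400}$.

Let $\pi_\sigma=\mathbb P(E_\sigma\mid J)$. Gaussian hypercontractivity states that $\|\mathbb E[h(J')\mid J]\|_{L^2}\le\|h\|_{L^{2-t}}$. Hence
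\[
\mathbb E\sum_\sigma\pi_\sigma^2\le\sum_\sigma\mathbb P(E_\sigma)^{1+t/2}\le e^{-tN/800}.
\]

For a fixed $\sigma$, the stabilities for $J''$ are distributed as $\sqrt{1-2/N}\,g_i+g_0/\sqrt N$ with independent standard Gaussians $g_i$. Since $2e^{-1/(800t)}<\kappa/2$, typically at most $\kappa N$ of them exceed $1/(20\sqrt t)$ in modulus. So the configuration selected by $J'$ typically belongs to the set $\mathcal G$ of configurations with at most $T^4N$ stabilities below $1/10$ for $J$.

It follows that typically $\sum_{\sigma\in\mathcal G}\pi_\sigma\ge1/2$ and $\sum_\sigma\pi_\sigma^2\le e^{-tN/1000}$. By the Cauchy-Schwarz inequality, $|\mathcal G|\ge\frac14e^{tN/1000}$. A Hamming ball of radius $TN$ has at most $e^{NT\ln(e/T)}$ points, and a greedy selection completes the proof.
\end{proof}

\paragraph{Adjustment of the fields.}
We now select those gapped states which exert the required fields on $R$. The constraints are added one at a time, as in the theory of the perceptron \cite{tal,bnsx}.

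\begin{lemma}\label{row}
Let $T$ be small. Let $\mathcal U$ be a finite subset of a Euclidean unit ball, with mutual distances at least $\sqrt T$ and with $|\mathcal U|$ sufficiently large in terms of $T$. Let $\mathbf g$ be a standard Gaussian vector and $\mathcal I\subset[-2,2]$ an interval of length $T^2$. With probability at least $1-T^2$, at least $\exp(-T^{-5/4})|\mathcal U|$ of the points $u\in\mathcal U$ satisfy $\mathbf g\cdot u\in\mathcal I$.
\end{lemma}

\begin{proof}
Let $k=\lceil\exp(T^{-6/5})\rceil$. Call $u_1,\dots,u_k$ a chain if each $u_j$ has distance at least $\sqrt T/4$ from the span of its predecessors. Any subset of $\mathcal U$ with more than $(1+4/\sqrt T)^k$ points contains a chain. Otherwise it would lie within $\sqrt T/4$ of a subspace of dimension less than $k$. Its projections would be $\sqrt T/2$ apart, contradicting the volume bound. We can therefore cover at least half of $\mathcal U$ by disjoint chains.

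Reveal the values $\mathbf g\cdot u_j$ along a chain. Given the earlier ones, each is Gaussian with variance in $[T/16,1]$. Its conditional mean $a_j$ is itself a centered Gaussian of variance at most one. If $|a_j|\le\ln\beta$, the conditional probability of hitting $\mathcal I$ is at least
\[
p_0=(2\pi)^{-1/2}\,T^2\exp\{-8(2+\ln\beta)^2/T\}.
\]
The probability that at least $k/2$ indices have $|a_j|\le\ln\beta$ and that all of them miss $\mathcal I$ is at most $(1-p_0)^{k/2}$. By Markov's inequality, the probability that there are fewer such indices is at most $4e^{-(\ln\beta)^2/2}$. For small $T$ the sum of these bounds is at most $T^2/2$.

By Markov's inequality again, with probability at least $1-T^2$ half of the chains contain a hit. This gives at least $|\mathcal U|/(4k)\ge\exp(-T^{-5/4})|\mathcal U|$ points.
\end{proof}

Apply Lemma~\ref{many} to the $N'\ge N/2$ sites outside $R$, after rescaling their bonds. It gives at least $\exp(\sqrt TN/4000)$ configurations $\sigma'$ of these sites, at mutual Hamming distance at least $TN/2$. Each has at most $T^4N$ stabilities below $1/15$ with respect to $J_{R^cR^c}$. The vectors $\sigma'/\sqrt N$ satisfy the hypotheses of Lemma~\ref{row}.

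Let $\sigma''$ be the indicator vector of $R\setminus S$, and put $\sigma=\sigma'+\sigma''$. Declare the sites with $|(J\sigma'')_i|\ge1/60$ exceptional. By (\ref{few}) there are fewer than $Tn$ of them, and those in $R$ are determined by $J_{RR}$. To every other site $i\in R$ assign the interval
\[
\mathcal I_i=[1,1+T^2]\quad(i\notin S),\qquad\mathcal I_i=Tb_a-(J\sigma'')_i+[0,T^2]\quad(i\in S_a).
\]
Given $J_{RR}$ and $J_{R^cR^c}$, the rows $\sqrt N(J_{ij})_{j\notin R}$ with $i\in R$ are independent standard Gaussian vectors. Reveal them in turn. If a fraction at least $\exp(-T^{-5/4})$ of the remaining configurations has $(J\sigma')_i\in\mathcal I_i$, keep only these. Otherwise keep all of them and declare $i$ exceptional.

The number of configurations never falls below
\[
\exp\{\sqrt TN/4000-LwT^{3/4}N\}\ge\exp(\sqrt TN/5000).
\]
So Lemma~\ref{row} applies at every step, and typically at most $2T^2|R|$ steps fail. For each surviving $\sigma$, the inequalities in (E2) hold outside a set of at most
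\[
Tn+T^4N+2T^2|R|\le2Tn
\]
sites, where we used $1/15-1/60=1/20$. This proves the Proposition.\hfill$\square$

\end{document}
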